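\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Circ}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\Class}{\mathcal{C}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\dg}{\mathsf{d}}
\newcommand{\KL}[2]{\mathrm{KL}({#1}\Vert{#2})}

\title{Sharp Sample Complexity Bounds for Linear System Identification from a Misspecified Finite Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

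\begin{document}
\maketitle

\begin{abstract}
We study how to select, from one trajectory, a nearly closest linear model in a finite set that need not contain the true system. Without misspecification, of order $L=\varepsilon^{-2}\log(N/\delta)$ samples suffice, regardless of dimension and stability. We determine when this remains true under misspecification. The criterion is topological: it remains true if and only if the region known to contain the spectrum leaves a path from the unit circle to infinity. For regions bounded away from the unit circle we find the minimax sample complexity up to constant factors. It is $L+\min\{n,\dg(L)\}$, where $n$ is the dimension and $\dg(L)$ is the least degree of a polynomial that equals one at the origin and is at most $e^{-L}$ in modulus on the unstable part of the region. If the path is blocked, the misspecification compatible with a dimension-free guarantee drops from order $\varepsilon$ to about $\varepsilon^{3/2}$ for marginally stable systems, and to $e^{-\Theta(L)}$ for explosive ones.
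\end{abstract}

\section{Introduction}
A finite list of candidate models is valuable prior knowledge. Chatzikiriakos and Iannelli~\cite{CI24} gave finite sample guarantees for the maximum likelihood estimator (MLE) over a list of linear systems that contains the true one. Their burn-in time is logarithmic in the length of the list, and they need no stability assumption. They left open what happens when the true system is not in the list, and whether the freedom from stability is due to the estimator or to the finiteness of the class.

The two questions are linked. A model is never exact, and an unstable system amplifies the smallest modeling error until it dominates the likelihood. We therefore ask when a finite list keeps its advantage once its best element is only approximately correct.

\paragraph*{Related Works}
Without a list, finite sample bounds for least squares grow with the dimension~\cite{SMTJR18}, and least squares can be inconsistent for unstable systems~\cite{PM13,SR19}. Finite classes containing the true system are treated in~\cite{CI24,MHJ25}. For stable symmetric systems, individual entries can be estimated from logarithmically many samples~\cite{VLV25}. The closest work is~\cite{CI26}, which considers a misspecified list and seeks the model nearest in Kullback--Leibler (KL) divergence. Its error exponent deteriorates with the dimension and with $\sum_{s<T}\|A_*^s\|$, and its authors ask whether the dependence on stability can be avoided.

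We use several existing ideas: minimum distance selection~\cite{Yat85}, polynomial prefilters that suppress slow modes~\cite{SBR19,MH25}, the anticausal representation of explosive modes~\cite{PM13,AJA26}, and Besag's coding method~\cite{Bes74}. Hiding a dense random perturbation in the noise is a familiar device in high-dimensional regression~\cite{VG18}. The extremal polynomials that arise also govern Krylov iterations~\cite{DTT98}.

\paragraph*{Contribution}
We settle the role of stability when the error is measured in the spectral norm of the system matrices. We characterize the spectral regions that admit a dimension-free oracle inequality. Many of them contain unit roots and arbitrarily many unstable modes, while the closed unit disc is not among them. For hyperbolic systems we prove upper and lower bounds that match simultaneously in the accuracy, the confidence, the number of models, the dimension and the shape of the unstable spectrum (Corollary~\ref{co:main}). We also quantify how much misspecification can be tolerated when the oracle inequality fails.

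\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The closed unit disc is $\Disc$, the unit circle is $\Circ$, its uniform probability measure is $\sigma$, and $\Ball(a,r)$ is an open disc. For a complex polynomial $p=\sum_tp_t\lambda^t$ we put $\|p\|_X=\max_X|p|$ and $\|p\|_2^2=\sum_t|p_t|^2$. Its divided difference at $\lambda$ is the polynomial $p^{[\lambda]}(\mu)=(p(\lambda)-p(\mu))/(\lambda-\mu)$.

\section{Preliminaries}
\subsection{Problem setup}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_0=0,
\end{equation}
with $x_t\in\R^{n_x}$, $u_t\in\R^{n_u}$ and $\theta_*=[A_*\ B_*]$. We observe $z_t=(x_t,u_t)$ for $t=0,\dots,T$.

\begin{assumption}
The vectors $w_t$ and $u_t$ are independent standard Gaussians.
\end{assumption}

Known positive definite covariances reduce to this case by a change of coordinates. We are given an arbitrary set $\SSet=\{\theta_0,\dots,\theta_N\}$ with $N\ge1$. Its misspecification $\eta_*=\min_i\|\theta_i-\theta_*\|$ is unknown.

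Fix $\rho\in(0,1)$ and $R,M\ge2$. A \emph{region} is a compact set $E\subset\C$, symmetric about the real axis, with $\rho\Disc\subset E\subset R\Disc$.

\begin{assumption}\label{ass:E}
For a known region $E$, $\theta_*$ belongs to the class $\Class(E)$ of systems with $\|B\|\le R$ and
\[
\|p(A)\|\le M\|p\|_E\quad\text{for all polynomials }p.
\]
\end{assumption}

This holds, for example, if $\|B\|\le R$ and $A$ has its spectrum in $E$ and an eigenbasis with condition number at most $M$. Diagonalizability is not required; see Section~\ref{sec:ex}.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/10]$, and
\[
\Lambda=\log(N/\delta),\qquad L=\Lambda/\varepsilon^2 .
\]

\begin{definition}[Sample complexity]
$T_\alpha(E,n)$ is the least $T$ such that, whenever $n_x+n_u\le n$, every set $\SSet$ of $N+1$ models admits an estimator $\hat\theta\in\SSet$ with
\begin{equation}\label{eq:oracle}
\Prob_{\theta_*}\big[\|\hat\theta-\theta_*\|\le\alpha\eta_*+\varepsilon\big]\ge1-\delta
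\quad\forall\theta_*\in\Class(E).
\end{equation}
\end{definition}

Unless stated otherwise, $c,C>0$ depend only on $\rho,R,M$ and may change from line to line. The same holds for the constants implicit in $\asymp$.

It is convenient to absorb the input into the state. With $\bar A=\left[\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right]$ we have
\[
z_t=\bar A_*z_{t-1}+\xi_t,\qquad \Cov(z_0)\preceq I,
\]
where the $\xi_t$ are independent standard Gaussians, and $\|\bar A-\bar A'\|=\|\theta-\theta'\|$. The nonzero blocks of $p(\bar A)$ are $p(A)$, $p^{[0]}(A)B$ and $p(0)I$. The maximum principle gives $\|p^{[0]}\|_E\le2\|p\|_E/\rho$. Hence
\begin{equation}\label{eq:calc}
\|p(\bar A_*)\|\le\bar M\|p\|_E,\qquad\bar M=M+1+2MR/\rho.
\end{equation}

We call an event \emph{likely} if it has probability at least $1-e^{-3\Lambda}$. Any $10(N+1)^2$ likely events hold together with probability at least $1-\delta$. By~\cite[Lemma~1]{LM00}, for $g\sim\N(0,\Sigma)$ it is likely that
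\begin{equation}\label{eq:chi}
\big|\|g\|^2-\Tr\Sigma\big|\le C\big(\|\Sigma\|_{\mathrm F}\sqrt\Lambda+\|\Sigma\|\Lambda\big).
\end{equation}

\subsection{Maximum likelihood estimation}\label{sec:mle}
The MLE is not robust in the sense of~\eqref{eq:oracle}. Take zero input matrices and
\[
A_*=\diag(2,0),\ A_0=\diag(2+\eta,0),\ A_1=\diag(2,\tfrac12).
\]
Almost surely, the residual sum of squares grows like $\eta^24^T$ for $A_0$ and like $T$ for $A_1$. However small $\eta>0$ is, the MLE eventually returns $A_1$, which has error $1/2$. For large $T$ this is also the model closest in KL divergence. We use the parameter error instead, since it is the quantity that enters robust control design.

\subsection{Polynomial filters}
Our estimator filters the data with polynomials that are small on $E$ and large somewhere on $\Circ$.

\begin{definition}
A region $E$ \emph{encloses} $\Circ$ if $\Circ$ does not meet the unbounded component of $\C\setminus E$. It is \emph{hyperbolic} if $E=\rho\Disc\cup K$ for a nonempty compact set $K\subset\{1/\rho\le|\lambda|\le R\}$. The \emph{annihilation degree} of $K$ is
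\[
\dg_K(L)=\min\{\deg p:\ p(0)=1,\ \|p\|_K\le e^{-L}\},
\]
with $\min\emptyset=\infty$.
\end{definition}

Taking powers gives $\dg_K(jL)\le j\,\dg_K(L)$ for integers $j\ge1$. For a compact set $X$, let
\[
\Phi^k_X(a)=\sup\{\log|p(a)|:\ \deg p\le k,\ \|p\|_X\le1\}.
\]
Both of our bounds use the following Harnack inequality. Its point is that the degree stays fixed.

\begin{lemma}\label{le:harnack}
If $\Ball(a,r)\cap X=\emptyset$ and $|b-a|\le hr$ with $h<1$, then
\[
\Phi^k_X(a)\ge\frac{1-h}{1+h}\,\Phi^k_X(b)-\log2 .
\]
\end{lemma}
\begin{proof}
We may assume $a=0$ and $r=1$. Let $\deg p\le k$ and $\|p\|_X\le1$. By Jensen's formula, the mean of $\log|y-\omega|$ over $\omega\in\Circ$ is $\log^+|y|$. Hence some $\omega\in\Circ$ satisfies $\int\log|p-\omega|\,d\sigma\ge\int\log^+|p|\,d\sigma$.

In the factorization of $p-\omega$, replace each factor $\lambda-\mu$ with $|\mu|<1$ by $1-\bar\mu\lambda$. This preserves the modulus on $\Circ$ and does not increase it for $|\lambda|\ge1$. The resulting polynomial $q$ has $\|q\|_X\le2$ and no zero in $\Ball(0,1)$, so $\log|q(0)|=\int\log|q|\,d\sigma$. Therefore
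\begin{equation}\label{eq:nev}
\Phi^k_X(0)\ge\int\log^+|p|\,d\sigma-\log2 .
\end{equation}
By subharmonicity and the bound on the Poisson kernel, $\log|p(b)|\le\frac{1+h}{1-h}\int\log^+|p|\,d\sigma$.
\end{proof}

\section{Finite sample identification}
\subsection{A sample complexity upper bound}
\begin{theorem}\label{th:upper}
Let $E$ be a region and $n$ any dimension.
\begin{itemize}
\item[(i)] If $E$ does not enclose $\Circ$, then $T_\alpha(E,n)\le CL$, where $\alpha$ and $C$ depend only on $E,\rho,R,M$.
\item[(ii)] If $E$ is hyperbolic, then $T_\alpha(E,n)\le C(L+\dg_K(L))$, where $\alpha$ and $C$ depend only on $\rho,R,M$.
\item[(iii)] In all cases, $T_3(E,n)\le C(L+n)$.
\end{itemize}
\end{theorem}

Part (iii) is proved in Appendix~\ref{app:dim}. Parts (i) and (ii) follow from one proposition. For $s\in(0,1/8]$, let $E_s$ be the union of $E$ and the closed discs of radius $s$ centered at those points of $E$ that lie within distance $s$ of $\Circ$.

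\begin{prop}\label{pr:window}
There are $\alpha,C_0$, depending only on $s,\rho,R,M$, with the following property. Suppose that $\lambda_0\in\Circ$, that $\Ball(\lambda_0,4s)\cap E_s=\emptyset$, and that $\zeta=(1+s)\lambda_0$ satisfies
\[
\varphi:=\Phi^k_{E_s\cup\Disc}(\zeta)\ge C_0L .
\]
Then $T_\alpha(E,n)\le k+C_0L$ for all $n$.
\end{prop}

\begin{proof}
Constants may depend on $s$ in this proof. We show that three narrow frequency bands near $\lambda_0$ determine the system. We then build filters that pass these bands and remove all modes in $E$, and compare their output energies with the predictions of the candidates.

\paragraph{Bounding the resolvent}
Let $J=\{\lambda\in\Circ:|\lambda-\lambda_0|\le s\}$ and $\lambda\in J$. Lemma~\ref{le:harnack} on $\Ball(\lambda,3s)$ gives $\Phi_E^k(\lambda)\ge\varphi/5-\log2$. So, for $C_0$ large, there is a polynomial with $p(\lambda)=1$ and $\|p\|_E\le1/(2\bar M)$. It satisfies $\|p^{[\lambda]}\|_E\le1/(2s)$ and
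\[
(\lambda-\bar A_*)\,p^{[\lambda]}(\bar A_*)=I-p(\bar A_*).
\]
By~\eqref{eq:calc}, $\|(\lambda-\bar A_*)^{-1}\|\le\kappa:=\bar M/s$.

Call $\theta$ \emph{admissible} if $\|\bar A\|\le\bar MR+1$ and $\|(\lambda-\bar A)^{-1}\|\le2\kappa$ on $J$. Every $\theta$ within $1/(2\kappa)$ of $\theta_*$ is admissible.

\paragraph{Three bands determine the system}
For admissible $\theta$ and $\lambda\in J$, put $\Psi_\theta=Q_\theta^{-1}$, where
\[
Q_\theta(\lambda)=(\lambda-\bar A)^*(\lambda-\bar A)=I+\bar A^\top\bar A-\bar\lambda\bar A-\lambda\bar A^\top .
\]
We have $\Psi_\theta-\Psi_{\theta'}=\Psi_\theta(Q_{\theta'}-Q_\theta)\Psi_{\theta'}$. Thus the norm of this difference and its Lipschitz constant on $J$ are at most $C_1\|\theta-\theta'\|$.

The quadratic polynomial $\lambda(Q_\theta-Q_{\theta'})$ has constant coefficient $\bar A'-\bar A$. Interpolate it at $\omega_l=\lambda_0e^{\mathrm i(l-2)s/2}$, $l=1,2,3$. Since $Q_\theta$ and $Q_{\theta'}$ are bounded, this gives
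\[
\|\theta-\theta'\|\le C_2\max_l\|(\Psi_\theta-\Psi_{\theta'})(\omega_l)\| .
\]
Set $\beta=\min\{s/4,1/(2C_1C_2)\}$ and $I_l=\Circ\cap\Ball(\omega_l,\beta)\subset J$. For any measures $\nu_l$ on $I_l$ with mass in $[1/2,1]$, the matrices $S_l(\theta)=\int\Psi_\theta\,d\nu_l$ then satisfy
\begin{equation}\label{eq:bilip}
c\|\theta-\theta'\|\le\max_l\|S_l(\theta)-S_l(\theta')\|\le C\|\theta-\theta'\| .
\end{equation}

\paragraph{Constructing the filters}
Fix $l$, and let $X=E_s\cup(\Circ\setminus I_l)$ and $b=(1-\beta/2)\omega_l$. Move from $\zeta$ along the circle of radius $1+s$ to $(1+s)\omega_l$, and then radially to $b$. This path stays at distance at least $\beta/2$ from $X$, and $X\subset E_s\cup\Disc$. A bounded number of applications of Lemma~\ref{le:harnack} therefore yields a polynomial $P$ with
\[
\deg P\le k,\qquad\|P\|_X\le1,\qquad|P(b)|\ge e^{c\varphi-C}.
\]
For an integer $m\ge\Lambda$, let $\mathcal V_l=\{Pq:\deg q<m\}$. We claim that
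\begin{equation}\label{eq:leak}
\|f\|_X\le\tau\|f\|_2\quad\forall f\in\mathcal V_l,\qquad\tau=e^{Cm-c\varphi}.
\end{equation}

To see this, take geometric means over the circle $\Gamma$ with center $b$ and radius $\beta/4$. The geometric mean of $|P|$ is at least $|P(b)|$. That of $|\lambda-\mu|$ equals $\max\{|b-\mu|,\beta/4\}\ge c(R+|\mu|)$. Factorizing $q$ shows that the geometric mean of $|q|$ is at least $e^{-Cm}\|q\|_{R\Disc}$. For $f=Pq$ we have $\|f\|_X\le\|q\|_{R\Disc}$, so $\|f\|_\Gamma\ge e^{c\varphi-Cm}\|f\|_X$. On the other hand $\Gamma\subset(1-\beta/4)\Disc$, so $\|f\|_\Gamma\le C\|f\|_2$ by Cauchy--Schwarz. This proves~\eqref{eq:leak}.

We will have $\tau\le1/2$. Choose an orthonormal basis $f^{(1)},\dots,f^{(m)}$ of $\mathcal V_l$, and let $\nu_l$ be the restriction to $I_l$ of $m^{-1}\sum_j|f^{(j)}|^2\,d\sigma$. Its mass lies in $[1-\tau^2,1]$, so~\eqref{eq:bilip} applies.

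\paragraph{Concentration of the filtered data}
For $f\in\mathcal V_l$ with $\|f\|_2=1$, write $f[z]=\sum_tf_tz_t$. This uses at most $k+m$ samples, and
\[
f[z]=f(\bar A_*)z_0+\sum_{j\ge1}H_j\xi_j,\qquad H_j=\sum_{t\ge j}f_t\bar A_*^{t-j}.
\]
The generating function of the $H_j$ is
\[
H(\lambda):=\sum_{j\ge1}H_j\lambda^{j-1}=f^{[\lambda]}(\bar A_*).
\]
By~\eqref{eq:calc} and~\eqref{eq:leak}, $\|f(\bar A_*)\|\le C\tau$. Consequently
\[
\|H(\lambda)-f(\lambda)(\lambda-\bar A_*)^{-1}\|\le C\tau\quad\text{on }I_l .
\]

Now let $\lambda\in\Circ\setminus I_l$ and $\mu\in E$. Then $|f^{[\lambda]}(\mu)|\le2\tau/s$. For $|\lambda-\mu|\ge s$ this follows from~\eqref{eq:leak}. Otherwise $\Ball(\mu,s)\subset E_s$, and it follows from the Schwarz lemma. Hence $\|H(\lambda)\|\le C\tau$ on $\Circ\setminus I_l$. Parseval's identity gives
\begin{equation}\label{eq:mean}
\Big\|\Expect\big[f[z]f[z]^*\big]-\int_{I_l}|f|^2\Psi_{\theta_*}\,d\sigma\Big\|\le C\tau .
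\end{equation}

Define $\hat S_l=m^{-1}\sum_jf^{(j)}[z]f^{(j)}[z]^*$, and fix a complex unit vector $v$. Since~\eqref{eq:mean} holds for every unit $f\in\mathcal V_l$, the Gaussian vector $(v^*f^{(j)}[z])_{j\le m}$, viewed in $\R^{2m}$, has covariance at most $CI$. By~\eqref{eq:chi} it is likely that
\begin{equation}\label{eq:conc}
|v^*(\hat S_l-S_l(\theta_*))v|\le C\big(\tau+\sqrt{\Lambda/m}\big).
\end{equation}

\paragraph{Selecting a model}
For each $l$ and each pair of admissible candidates, choose a unit vector $v$ with
\[
|v^*(S_l(\theta_i)-S_l(\theta_j))v|=\|S_l(\theta_i)-S_l(\theta_j)\|.
\]
Let $\hat d(\theta)$ be the maximum of $|v^*(\hat S_l-S_l(\theta))v|$ over the chosen pairs $(l,v)$. Return an admissible candidate that minimizes $\hat d$. If no candidate is admissible, return one of least norm.

If $\eta_*>1/(2\kappa)$, the error is at most $\eta_*+C\le C'\eta_*$ in either case. Otherwise a closest candidate $\theta_{i_*}$ is admissible. With probability at least $1-\delta$, \eqref{eq:conc} holds for all chosen $(l,v)$. Then~\eqref{eq:bilip} gives
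\begin{align*}
c\|\hat\theta-\theta_{i_*}\|&\le\hat d(\hat\theta)+\hat d(\theta_{i_*})\le2\hat d(\theta_{i_*})\\
&\le C\big(\eta_*+\tau+\sqrt{\Lambda/m}\big).
\end{align*}
First choose $m$ as a large multiple of $L$. Since $L\ge1+\log(1/\varepsilon)$, we can then choose $C_0$ so that $\tau$ is a small multiple of $\varepsilon$. This proves~\eqref{eq:oracle}.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:upper}(i)}
Take a path from $\Circ$ to infinity in $\C\setminus E$. Let $s_0>0$ be its distance from $E$, let $\lambda_0$ be its last point in $\Disc$, and put $s=\min\{s_0,1\}/8$. The path and $\Ball(\lambda_0,4s)$ avoid $E_s$. The connected set $\Ball(\lambda_0,4s)\setminus\Disc$ contains $\zeta$ and meets the remainder of the path. So $\zeta$ lies in the unbounded component of the complement of $E_s\cup\Disc$.

By Runge's theorem, some polynomial satisfies $|P(\zeta)|\ge e\|P\|_{E_s\cup\Disc}>0$. Its powers show that Proposition~\ref{pr:window} applies with $k=\lceil C_0L\rceil\deg P$. \hfill$\blacksquare$

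\paragraph*{Proof of Theorem~\ref{th:upper}(ii)}
Assume $\dg_K(L)<\infty$ and put $s=(1-\rho)/8$. Then $E_s=E$, and $\Ball(\lambda_0,4s)$ avoids $E$ for every $\lambda_0\in\Circ$. Let $j=\lceil C_0L/\log(1+s)\rceil$. There is a polynomial $P$ of degree at most $C\dg_K(L)$ with $P(0)=1$ and $\|P\|_K\le R^{-j}$. The polynomial $f=\lambda^jP$ satisfies
\[
\|f\|_{E\cup\Disc}=\|P\|_\Disc,\qquad\|f\|_{(1+s)\Circ}\ge e^{C_0L}\|P\|_\Disc .
\]
Apply Proposition~\ref{pr:window} at a point $\zeta\in(1+s)\Circ$ where $|f|$ is largest. \hfill$\blacksquare$

\subsection{A sample complexity lower bound}
The lower bound holds even for an easier task: recognizing a model that is very close to the true system.

\begin{theorem}\label{th:lower}
There are $\varepsilon_0,c,C>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Suppose that either
\begin{itemize}
\item[(i)] $E$ is hyperbolic, $n\ge C\log(N+1)$, $\eta=e^{-cL}$, and $T\le c\,(L+\min\{n,\dg_K(L)\})$; or
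\item[(ii)] $E$ encloses $\Circ$, $\eta=C\varepsilon^{3/2}\Lambda^{-1/2}$, $T$ is arbitrary, and $n$ is sufficiently large given the other parameters.
\end{itemize}
Then there are models $\theta_0,\dots,\theta_N$ with $n_x+n_u\le n$ and pairwise distances greater than $2\varepsilon$ such that every estimator has $\Prob_{\theta_*}[\hat\theta\ne\theta_i]>\delta$ for some $i$ and some $\theta_*\in\Class(E)$ with $\|\theta_*-\theta_i\|\le\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The models differ only in a stable block. A weak random coupling lets the remaining modes leak into this block and conceal the difference. In case (i), all eigenvalues of the hard systems lie in $K\cup\{0,3\varepsilon\}$.

If $(\alpha+1)\eta\le\varepsilon$, the event in~\eqref{eq:oracle} forces $\hat\theta=\theta_i$ on these instances. Theorems~\ref{th:upper} and~\ref{th:lower} therefore give our main result.

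\begin{corollary}\label{co:main}
\emph{(a)} There is a factor $\alpha$ such that $\sup_nT_\alpha(E,n)<\infty$ for all $N,\varepsilon,\delta$ if and only if $E$ does not enclose $\Circ$.

\emph{(b)} Let $E$ be hyperbolic, $\alpha\ge\alpha_0(\rho,R,M)$, $\varepsilon\le\varepsilon_0(\alpha,\rho,R,M)$ and $n\ge C\log(N+1)$. Then
\begin{equation}\label{eq:main}
T_\alpha(E,n)\asymp L+\min\{n,\dg_K(L)\}.
\end{equation}
The implied constants do not depend on $K$.
\end{corollary}

\subsection{Analysis of the sample complexity bounds}
\paragraph{Effective sample size}
Let $K$ have positive capacity. Let $g_K$ be the Green function with pole at infinity of the unbounded component of $\C\setminus K$, extended by zero. The Bernstein--Walsh inequality and its asymptotic sharpness~\cite{Ran95,DTT98} give
\begin{equation}\label{eq:green}
\dg_K(L)\ge\frac{L}{g_K(0)},\qquad\lim_{L\to\infty}\frac{\dg_K(L)}{L}=\frac1{g_K(0)} .
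\end{equation}
In high dimension and at high accuracy, misspecification thus reduces $T$ samples to an effective number of order $\min\{1,g_K(0)\}\,T$. If $K$ separates the origin from infinity, then $\dg_K=\infty$ and the sample complexity is of order $L+n$. Even then the dimension is not multiplied by $\varepsilon^{-2}$.

\paragraph{Tolerated misspecification}
The levels $\eta$ in Theorem~\ref{th:lower} are essentially sharp. The next result, proved in Appendix~\ref{app:tol}, does not use Assumption~\ref{ass:E}.

\begin{prop}\label{pr:tol}
There are absolute constants $c,C$ and an estimator using $T=2\lceil CL\rceil$ steps with the following property. If $\eta_*\le c\varepsilon$ and
\[
\eta_*^2\,\Lambda\max_{t\le T}\|\Cov(z_t)\|\le c\varepsilon,
\]
then with probability at least $1-\delta$ its output is within $\varepsilon$ of a closest candidate.
\end{prop}

For $\eta_*=0$, of order $L$ samples therefore suffice for every system. The covariance is at most $CT$ on $\Class(\Disc)$ and at most $e^{CT}$ on every $\Class(E)$. For models more than $2\varepsilon$ apart, Table~\ref{tab} shows how close $\theta_*$ must be to one of them for that model to be recognizable from a dimension-free number of samples.

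\begin{table}[h]
\caption{Misspecification and dimension-free identification}\label{tab}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Region $E$ & Tolerated & Not tolerated\\
\midrule
Does not enclose $\Circ$ & $\varepsilon/(\alpha+1)$ & $2\varepsilon$ (trivially)\\
Closed unit disc & $c\,\varepsilon^{3/2}\Lambda^{-1}$ & $C\varepsilon^{3/2}\Lambda^{-1/2}$\\
Hyperbolic, encloses $\Circ$ & $e^{-CL}$ & $e^{-cL}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Estimator or hypothesis class}
These results bear on the question raised in~\cite{CI24}. If $E$ does not enclose $\Circ$, a suitable estimator keeps the dimension-free rate on whole neighborhoods of the candidates, although the MLE may not. If the unstable spectrum encloses $\Circ$, that rate relies on the class being finite. No estimator keeps it once the candidates are replaced by exponentially small balls.

\section{Examples}\label{sec:ex}
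\paragraph{Sampling without aliasing}
Let $A_*=e^{hF}$ with $h\|F\|\le3$. Von Neumann's inequality gives the bound on $p(A_*)$ in Assumption~\ref{ass:E} with $E=\exp(3\Disc)\cup\rho\Disc$. Since $3<\pi$, this region avoids the ray $(-\infty,-1]$. So Theorem~\ref{th:upper}(i) covers every continuous-time drift sampled at this rate, whatever its dimension, Jordan structure or number of unstable modes.

\paragraph{Symmetric systems}
Symmetric matrices with $\|A_*\|\le R$ correspond to $E=[-R,R]\cup\rho\Disc$. Again of order $L$ samples suffice. This includes unit roots and the example of Section~\ref{sec:mle}.

\paragraph{A ring of modes}
Let $K=\{\lambda:\lambda^k=R^k\}$ with $R\ge1/\rho$. If $\deg p<k$, then $p(0)$ is the average of $p$ over $K$. On the other hand, $1-(\lambda/R)^k$ vanishes on $K$. Hence $\dg_K(L)=k$, and~\eqref{eq:main} reads $L+\min\{n,k\}$.

\paragraph{A closing gap}
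Let $K=\{Re^{\mathrm i\vartheta}:|\vartheta|\le\pi-\gamma\}$ with $R\ge1/\rho$ and $0<\gamma\le1$. This arc has capacity $R\cos(\gamma/2)$~\cite{Ran95}. So $g_K(0)=-\log\cos(\gamma/2)$, and $\dg_K(L)\ge L/\gamma^2$ by~\eqref{eq:green}.

For the converse, let $\mathsf T_k$ be the Chebyshev polynomial and define $p$ of degree $2k$ by
\[
p(Re^{\mathrm i\vartheta})=e^{\mathrm ik\vartheta}\,\mathsf T_k\Big(\frac{2\cos\vartheta-1+\cos\gamma}{1+\cos\gamma}\Big).
\]
Then $\|p\|_K\le1$, while $|p|\ge e^{c\gamma k}/2$ for $|\vartheta-\pi|\le\gamma/2$. Rescaling~\eqref{eq:nev} gives $\Phi_K^{2k}(0)\ge c\gamma^2k-2$. Thus~\eqref{eq:main} reads $L+\min\{n,L/\gamma^2\}$. The spectral radius bound plays no role in this transition, since it is the same for every $\gamma$.

\section{Conclusion}
A misspecified finite set of linear models admits a dimension-free oracle inequality exactly when the spectral region leaves a path from the unit circle to infinity. For hyperbolic systems, the price of misspecification is the annihilation degree of the unstable spectrum, capped by the dimension. We have assumed that the region and the noise covariance are known, and we have not optimized the factor $\alpha$. Adaptation to an unknown region, the factor $\sqrt\Lambda$ in the second row of Table~\ref{tab}, and a corresponding theory for the KL target of~\cite{CI26} remain open.

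\appendix

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\paragraph{The models}
Put $a=3\varepsilon$ and $\ell=c_0L$. We fix $c_0$ small first and $\varepsilon_0$ afterwards. In particular, $a\le\min\{\rho,1/8\}$ and $\ell/\Lambda$ is as large as needed.

Random sign vectors and Hoeffding's inequality provide unit vectors $v_1,\dots,v_N\in\R^m$, $m\le C\log(N+1)$, with $|v_i^\top v_j|\le1/2$ for $i\ne j$. Put $v_0=0$ and $D_i=av_iv_i^\top$. Then $\|D_i-D_j\|\ge a\sqrt3/2>2\varepsilon$.

We take $n_u=1$ and zero input matrices, so the input carries no information. The models and the true systems have the form
\[
A_i=\begin{bmatrix}F&0\\0&D_i\end{bmatrix},\qquad A_*=\begin{bmatrix}F&0\\Y&D_i\end{bmatrix},
\]
where $F\in\R^{q\times q}$ is normal, $\|F^{-1}\|\le2$, and $\|p(F)\|\le\|p\|_E$ for all $p$. In this proof we write the state as $(x_t,y_t)$ and the noise as $(w_t,\omega_t)$.

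The matrix $G=\sum_{k\ge0}D_i^kYF^{-k-1}$ solves $GF-D_iG=Y$ and has $\|G\|\le3\|Y\|$. Hence $\left[\begin{smallmatrix}I&0\\G&I\end{smallmatrix}\right]$ conjugates $A_i$ to $A_*$. Its condition number is at most $2$ if $\|Y\|\le1/10$, and then $\theta_*\in\Class(E)$.

Suppose an estimator, possibly randomized, returns $\theta_i$ with probability at least $1-2\delta$ under a law $P_i$, for each $i$. Some $i\ge1$ has $P_0[\hat\theta=\theta_i]\le2\delta/N$. For this $i$, the data processing inequality gives
\begin{equation}\label{eq:fano}
\KL{P_i}{P_0}\ge(1-2\delta)\log\frac N{2\delta}-\log2\ge\frac\Lambda4 .
\end{equation}
Assume that an estimator errs with probability at most $\delta$ on all instances in the theorem. We construct such laws with $\KL{P_i}{P_0}\le Ca^2\ell=9Cc_0\Lambda$, where $C$ is independent of $c_0$. This contradicts~\eqref{eq:fano} for small $c_0$.

In case (i), suppose first that $T\le\ell$. Omit the block $F$ and take $\theta_*=\theta_i$. Then $\KL{P_i}{P_0}=\frac{a^2}2\sum_{t<T}\Expect(v_i^\top y_t)^2\le a^2\ell$, as required. Since $\dg_K(L)\le\lceil1/c_0\rceil\dg_K(\ell)$, it remains to treat $1\le T<\dg_K(\ell)$ using a block $F$ of size $q\le CT$.

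\paragraph{Case (i), choosing the modes}
As $T<\dg_K(\ell)$, we have $\Phi_K^T(0)\le\ell$. Put $r=\rho^{-1/2}>1$. Lemma~\ref{le:harnack} on $\Ball(0,1/\rho)$ gives $\Phi_K^T\le C\ell$ on $r\Circ$. By Cauchy's estimate,
\[
|p_t|\le e^{C\ell}r^{-t}\|p\|_K\quad\text{whenever }\deg p\le T .
\]
By Hahn--Banach, $p\mapsto p_t$ is integration against a complex measure on $K$ of total variation at most $e^{C\ell}r^{-t}$. Normalizing its modulus gives a probability measure $\mu_t$ with $|p_t|^2\le e^{2C\ell}r^{-2t}\int|p|^2d\mu_t$. The probability measure $\mu$ proportional to $\sum_{t\le T}r^{-t}\mu_t$ therefore satisfies
\[
|p_t|^2\le e^{C\ell}r^{-t}\int|p|^2\,d\mu .
\]

From now on we identify $p\in\R^T$ with $\sum_{t=1}^Tp_t\lambda^t$. By Carath\'eodory's theorem we may take $\mu$ finitely supported. We use the following sparsification theorem~\cite{BSS12,SHS16}. If finitely many $d\times d$ matrices $M_j\succeq0$ have sum $M_\Sigma$, there are weights $c_j\ge0$, at most $Cd$ of them nonzero, with $M_\Sigma\preceq\sum_jc_jM_j\preceq2M_\Sigma$.

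Apply it to the quadratic forms $\mu(\{\lambda\})(|p(\lambda)|^2+h^2)$ in $(p,h)\in\R^{T+1}$. We obtain a measure $\mu'$ with at most $CT$ atoms, mass in $[1,2]$, and $\int|p|^2d\mu'\ge\int|p|^2d\mu$. List each atom $\lambda$ exactly $\lceil T\mu'(\{\lambda\})\rceil$ times. This gives points $\lambda_1,\dots,\lambda_J\in K$ with $T\le J\le CT$ and
\[
p_t^2\le e^{C\ell}r^{-t}J^{-1}\textstyle\sum_j|p(\lambda_j)|^2 .
\]
By duality there are complex numbers $c_{tj}$ such that, for all $p$,
\begin{equation}\label{eq:dual}
p_t=\operatorname{Re}\sum_jc_{tj}p(\lambda_j),\qquad\sum_j|c_{tj}|^2\le\frac{e^{C\ell}r^{-t}}J .
\end{equation}
Let $F$ be block diagonal with two copies, for each $j$, of the real $2\times2$ matrix of multiplication by $\lambda_j$. Thus $q=4J$.

\paragraph{Case (i), the random coupling}
Let $H\in\R^{m\times q}$ have independent $\N(0,\iota^2)$ entries, where $\iota=e^{-\ell}/\sqrt q$, and put $Y=HF-D_iH$. By Markov's inequality,
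\[
\Prob[\|Y\|>e^{-\ell/2}]\le(R+1)^2me^{-\ell}\le\delta/2 .
\]
Decompose the explosive block as $x_t=F^t\chi-s_t$, where
\[
\chi=\sum_{k\ge0}F^{-k-1}w_k,\qquad s_t=\sum_{k\ge0}F^{-k-1}w_{t+k}.
\]
Let $V,S,W$ be the $T\times q$ matrices whose rows are $\iota F^t\chi$, $\iota s_t$ and $\iota w_{t-1}$, $t=1,\dots,T$.

A $T\times q$ standard Gaussian matrix has expected norm at most $2\sqrt q$, and $\|F^{-1}\|\le\rho$. So $\Expect\|W\|+\Expect\|S\|\le Ce^{-\ell}$. The event $\mathcal G=\{\|W\|\le1,\|S\|\le1\}$ depends only on $w$ and has probability at least $1-\delta/2$.

Let $P_i$ be the joint law of the whole sequence $w$ and of $y_1,\dots,y_T$, averaged over $H$ and conditioned on $\mathcal G$. Under $P_i$ the estimator errs with probability at most $(3\delta/2)/(1-\delta/2)\le2\delta$.

\paragraph{Case (i), bounding the divergence}
Condition on $w\in\mathcal G$ and use an orthonormal basis containing $v_i$. The coordinate processes of $y$ are then independent, and only the one along $v_i$ has different laws under $P_i$ and $P_0$.

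The process $y'=y-Hx$ obeys $y'_{t+1}=D_iy_t'+\omega_t-Hw_t$. Let $G_a$ be the lower triangular $T\times T$ matrix with entries $a^{t-s}$, $t\ge s$. It follows that $(v_i^\top y_t)_{t\le T}$ has law $\N(0,Z_aZ_a^\top)$ under $P_i$ and $\N(0,Z_0Z_0^\top)$ under $P_0$, where
\[
Z_a=[\,G_a,\ V-S-G_aW\,].
\]
We have $\Sigma:=Z_0Z_0^\top\succeq I$, and $Z_a-Z_0=(G_a-I)[I,-W]$ has norm at most $2a$.

All singular values of $\Sigma^{-1/2}Z_0$ equal one. By the inequalities of Weyl and Mirsky, the singular values $\sigma_k$ of $\Sigma^{-1/2}Z_a$ satisfy $|\sigma_k-1|\le2a\le1/2$ and $\sum_k(\sigma_k-1)^2\le4a^2\Tr\Sigma^{-1}$. The conditional divergence is therefore
\begin{equation}\label{eq:condKL}
\sum_k\Big(\frac{\sigma_k^2-1}2-\log\sigma_k\Big)\le8a^2\Tr\Sigma^{-1}.
\end{equation}
On $\mathcal G$ we have $I+VV^\top\preceq9\Sigma$, so it suffices to bound $\Expect\Tr(I+VV^\top)^{-1}$.

Let $\chi_j\in\R^4$ be the block of $\chi$ belonging to $\lambda_j$. Unconditionally $\chi_j\sim\N(0,(|\lambda_j|^2-1)^{-1}I)$, so $\Expect\|\chi_j\|^{-2}\le R^2$. Moreover,
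\[
\|V^\top p\|^2=\iota^2\textstyle\sum_j|p(\lambda_j)|^2\|\chi_j\|^2 .
\]
By~\eqref{eq:dual} and Cauchy--Schwarz,
\begin{align*}
[(I+VV^\top)^{-1}]_{tt}&=\sup_{p\ne0}\frac{p_t^2}{\|p\|^2+\|V^\top p\|^2}\\
&\le\min\Big\{1,\ \iota^{-2}\sum_j\frac{|c_{tj}|^2}{\|\chi_j\|^2}\Big\}.
\end{align*}
The expectation is at most $\min\{1,e^{C\ell}r^{-t}\}$, and the sum over $t$ is at most $C\ell$. Conditioning on $\mathcal G$ costs at most a factor of two. Averaging~\eqref{eq:condKL} gives $\KL{P_i}{P_0}\le Ca^2\ell$, which proves (i).

\paragraph{Case (ii)}
Since $E$ encloses $\Circ$, the maximum principle gives $\|p\|_\Disc\le\|p\|_E$. So we may take $F=rU$, where now $r^2=1-1/\ell$ and $U$ is the cyclic shift on $\R^q$. Choose real $b_0,b_1$ with
\[
b_0^2+b_1^2=(1+8a)(1+a^2)-1,\quad rb_0b_1=-a(1+8a).
\]
They exist because the first right-hand side is at least $8a\ge2a(1+8a)/r$. Put $\Pi=b_0I+b_1U$, let $H$ have independent $\N(0,1/(q\ell))$ entries, and set
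\[
Y=\sqrt{8a}\,(I-v_iv_i^\top)H+v_iv_i^\top H\Pi .
\]
Let $q\to\infty$ with everything else fixed. With probability tending to one, $\|Y\|\le C\sqrt{a/\ell}$, which is of the order $\eta$ claimed.

We have $\Cov(x_s)=\ell(1-r^{2s})I$ and $\Tr U^k=0$ for $0<|k|<q$. For $s\le t\le T$, the quantity $(q\ell)^{-1}\langle\Pi x_t,\Pi x_s\rangle$ has variance $O(1/q)$ and mean
\[
(1-r^{2s})\cdot\begin{cases}b_0^2+b_1^2,&t=s,\\ rb_0b_1,&t=s+1,\\0,&t>s+1.\end{cases}
\]
The same formula holds with $(\sqrt{8a},0)$ in place of $(b_0,b_1)$. Given $x$, the trajectory $y$ is centered Gaussian, and its covariance converges in probability to a deterministic nonsingular limit. Call the limit law $P_i$.

The law of $(x,y)$ thus differs from $\mathrm{law}(x)\otimes P_i$ by $o(1)$ in total variation. The law of $x$ does not depend on $i$. For large $q$ we therefore obtain a randomized estimator that errs with probability at most $2\delta$ under each $P_i$.

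As before, only the coordinate along $v_i$ distinguishes $P_i$ from $P_0$. Transform it invertibly to $e_t=v_i^\top(y_{t+1}-ay_t)$, $0\le t<T$. Under $P_i$, the covariance of $e$ is the identity plus the matrix displayed above. Under $P_0$, the variables $v_i^\top y_{t+1}$ are independent with variances $1+8a(1-r^{2t})$.

In both cases the covariance of $e$ is tridiagonal. By the choice of $b_0,b_1$, its entries in row $t$ are within $Car^{2t}$ of $(1+8a)(1+a^2)$ on the diagonal and of $-a(1+8a)$ beside it. Both matrices are within $Ca$ of the identity. Their Gaussian divergence is therefore at most a constant times their squared Frobenius distance, and
\[
\KL{P_i}{P_0}\le Ca^2\textstyle\sum_{t\ge0}r^{4t}\le Ca^2\ell .
\]
This proves (ii). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:upper}(iii)}\label{app:dim}
We use only $\|\bar A_*\|\le C$. Let $n=n_x+n_u$ and $T\ge C(n+L)$.

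As in the coding method~\cite{Bes74}, condition on the $z_t$ with $t$ even. Completing the square in the joint density shows that the $J=\lfloor T/2\rfloor$ vectors $z_t$ with odd $t<T$ are then independent, with
\[
z_t\sim\N\big(\Omega^{-1}(\bar A_*z_{t-1}+\bar A_*^\top z_{t+1}),\ \Omega^{-1}\big),
\]
where $\Omega=I+\bar A_*^\top\bar A_*$. This is a Gaussian regression with fixed design $\phi_t=(z_{t-1},z_{t+1})$.

We first show that it is likely that
\begin{equation}\label{eq:design}
\textstyle\sum_t\phi_t\phi_t^\top\succeq cT\,I .
\end{equation}
Given $z_0$, the precision matrix of $(z_1,\dots,z_T)$ is at most $(1+\|\bar A_*\|)^2I$, so its covariance is at least $c^2I$. The $J'=\lfloor T/4\rfloor$ vectors $\phi_3,\phi_7,\dots$ involve disjoint coordinates. The matrix with these columns therefore has the law of $Y+cG$, where $G$ is standard Gaussian and independent of $Y$.

Restricting to a $(J'-2n)$-dimensional subspace of $\ker Y$ leaves $c$ times a standard Gaussian $2n\times(J'-2n)$ matrix. The least singular value of the latter is likely to be at least $\sqrt{J'-2n}-\sqrt{2n}-\sqrt{6\Lambda}$ \cite[Theorem~6.1]{Wai19}. This gives~\eqref{eq:design}.

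Fix a design satisfying~\eqref{eq:design}. Let $\hat G$ be the least squares coefficient of $z_{t-1}$, and let $W$ be the residual scatter matrix. The following facts are classical~\cite{Mui82}. The matrix $V=\Omega^{1/2}W\Omega^{1/2}$ is standard Wishart with $J-2n$ degrees of freedom and is independent of $\hat G$. For fixed $h\ne0$, the ratio $\|h\|^2/(h^\top V^{-1}h)$ is $\chi^2$ with $\nu=J-3n+1$ degrees of freedom. By~\eqref{eq:chi} and polarization, for $h,h'$ independent of $V$ it is likely that
\[
|\nu\,h^\top V^{-1}h'-h^\top h'|\le C\|h\|\|h'\|\sqrt{\Lambda/T}.
\]

Set $\tilde A=\nu W^{-1}\hat G$. For unit vectors $u,v$ we have $u^\top\tilde Av=\nu h^\top V^{-1}h'$, where
\[
h=\Omega^{1/2}u,\qquad h'=\Omega^{1/2}\hat Gv=\Omega^{-1/2}\bar A_*v+g .
\]
Here $g\sim\N(0,\varsigma^2I)$, with $\varsigma^2\le C/T$ by~\eqref{eq:design}. It is likely that $\|g\|\le C$ and $|h^\top g|\le C\sqrt{\Lambda/T}$. On these events
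\[
|u^\top(\tilde A-\bar A_*)v|\le C\sqrt{\Lambda/T}\le\varepsilon/2 .
\]

For each pair of candidates, take leading singular vectors $(u,v)$ of $\bar A_i-\bar A_j$. Return the candidate $\theta_i$ that minimizes the maximum of $|u^\top(\tilde A-\bar A_i)v|$ over all these $(u,v)$. With probability at least $1-\delta$, this maximum is at most $\eta_*+\varepsilon/2$ for a closest candidate $\theta_{i_*}$. Then $\|\hat\theta-\theta_{i_*}\|\le2\eta_*+\varepsilon$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:tol}}\label{app:tol}
Let $J=T/2$. For each ordered pair $(i,j)$ with $\|\theta_j-\theta_i\|\ge\varepsilon$, choose unit vectors with $u^\top(\bar A_j-\bar A_i)v\ge\varepsilon$. From the residuals $e_t=z_t-\bar A_iz_{t-1}$ form
\[
s_k=u^\top e_{2k}+v^\top e_{2k-1},\qquad k=1,\dots,J .
\]
Reject $\theta_i$ if $J^{-1}\sum_ks_k^2>2+\varepsilon/2$ for some $j$. Return an unrejected candidate if there is one, and $\theta_0$ otherwise.

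With $\Delta=\bar A_*-\bar A_i$ we have $s_k=g_k+h_k$, where
\begin{align*}
g_k&=u^\top\xi_{2k}+(v+\Delta^\top u)^\top\xi_{2k-1},\\
h_k&=(u^\top\Delta\bar A_*+v^\top\Delta)z_{2k-2}.
\end{align*}
The variable $h_k$ is determined by the data up to time $2k-2$. The variable $g_k$ is independent of these data and has law $\N(0,\varsigma^2)$, where $\varsigma^2=1+\|v+\Delta^\top u\|^2$. Let $\theta_{i_*}$ be a closest candidate.

Suppose $j=i_*$. Then $u^\top\Delta v\ge\varepsilon/2$, so $\varsigma^2\ge2+\varepsilon$. For $\vartheta>0$ and every real $h$ we have $\Expect e^{-\vartheta(g_k+h)^2}\le\Expect e^{-\vartheta g_k^2}$. So the Chernoff bound for the lower tail of $\sum_kg_k^2$ also applies to $\sum_ks_k^2$. It is therefore likely that
\[
J^{-1}\textstyle\sum_ks_k^2\ge\varsigma^2\big(1-C\sqrt{\Lambda/J}\big)>2+\varepsilon/2,
\]
in which case $\theta_i$ is rejected.

Suppose $i=i_*$. Then $\varsigma^2\le2+3\eta_*$. Put $\gamma=\max_{t\le T}\|\Cov(z_t)\|$. Since $\Cov(\bar A_*z_{2k-2})\preceq\Cov(z_{2k-1})$, we have $\Expect h_k^2\le4\eta_*^2\gamma$. Each of the following events is likely:
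\begin{align*}
\textstyle\sum_kg_k^2&\le J\varsigma^2\big(1+C\sqrt{\Lambda/J}\big),\\
\textstyle\sum_kh_k^2&\le CJ\eta_*^2\gamma\Lambda,\\
\textstyle2\sum_kg_kh_k&\le\textstyle\sum_kh_k^2+6\varsigma^2\Lambda .
\end{align*}
The first two follow from~\eqref{eq:chi}. The third follows from Markov's inequality, because $\exp\big(\sum_k(2g_kh_k-h_k^2)/(2\varsigma^2)\big)$ has mean one. Under the hypotheses of the proposition they imply $J^{-1}\sum_ks_k^2\le2+\varepsilon/2$.

Hence, with probability at least $1-\delta$, $\theta_{i_*}$ is not rejected and every candidate at distance at least $\varepsilon$ from it is rejected. \hfill$\blacksquare$

\end{document}
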